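\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathptmx}
\usepackage{microtype}

\newcommand{\abs}[1]{\left\lvert#1\right\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\defas}{\mathrel{\mathop{:}}=}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\renewcommand{\subset}{\subseteq}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Neighborly Topological Embeddings in Dimension $2k(n+1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  It is shown that every separable metrizable space of dimension at
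  most $n$ has a topological embedding in $\R^{2k(n+1)}$ in which any
  $k$ or fewer points are exactly the contact set of a supporting
  hyperplane. For all $k$ and $n$, some finite $n$-dimensional complex
  needs this many coordinates. For topological embeddings, this lowers
  the bound of Kalai and Wigderson in Perles' problem on neighborly
  manifolds from order $k^{2}n$ to $2k(n+1)$. The least dimension that
  serves for all connected $n$-manifolds, $n\geq2$, is
  $2kn+O(k\log n)$. The least dimension for $\R^{n}$ is determined
  within a factor of two, and asymptotically when $k,n\to\infty$ with
  $n$ a power of two. The embeddings are not asserted to be smooth.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Neighborly convex sets are studied in polytope theory \cite{gale}, in
topology \cite{vassiliev}, and in statistics \cite{matusay,kahle}. In
statistics they give exponential families whose closures contain all
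distributions with small support. Kahle \cite{kahle} proved that the
marginal polytope of a hierarchical model is $(2^{g-1}-1)$-neighborly,
where $g$ is the size of a smallest non-face of the model. So, for
finitely many discrete variables, the marginals of order
$\lfloor\log_{2}k\rfloor+1$ single out every distribution with at most
$k$ atoms. We ask how many real statistics are needed for the same
purpose when the sample space has positive dimension.

Let $\X$ be a separable metrizable space. Dimension means covering
dimension. An \emph{embedding} is a homeomorphism onto its image.

\begin{definition}[Neighborly embedding]
  An embedding $\Phi:\X\to\R^{d}$ is \emph{$k$-neighborly} if for
  every $S\subset\X$ with $1\leq\abs{S}\leq k$ there is an affine
  function $f$ on $\R^{d}$ with
  \begin{equation}
    \label{eq:neighborly}
    f(\Phi(x))=0 \text{ for } x\in S, \qquad
    f(\Phi(x))>0 \text{ for } x\notin S.
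  \end{equation}
\end{definition}

For infinite $\X$ it is enough to require this for $\abs{S}=k$, since
the functions for two sets can be added to obtain one for their
intersection.

\begin{example}[The moment curve]
  \label{ex:moment}
  Let $\Gamma(t)\defas(t,t^{2},\ldots,t^{2k})$. Composing affine
  functions with $\Gamma$ gives all polynomials of degree at most
  $2k$, among them $\prod_{s\in S}(t-s)^{2}$. Hence $\Gamma$ is a
  $k$-neighborly embedding of $\R$ in $\R^{2k}$. Finite subsets of the
  curve span the cyclic polytopes of Carath\'eodory and Gale
  \cite{gale}, which Mat\'u\v{s} and Ay \cite{matusay} used to build
  exponential families of low dimension on finite sample spaces.
\end{example}

Perles asked for the analogue of this example for manifolds. His
question is recorded in two forms. In \cite{kw} it concerns the least
dimension $d(k,n)$ in which \emph{some} $n$-manifold has a
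$k$-neighborly embedding. This is the least such dimension for
$\R^{n}$. In \cite{vassiliev} it concerns the least dimension $D(k,n)$
in which \emph{every} connected $n$-manifold has one. We take both
numbers with respect to topological embeddings. The best bounds we
know of in the literature are the following; see also the discussion
in \cite[Section 4.5]{lr}.

\begin{theorem}[\cite{kw}]
  \label{thm:kw}
  For $k\geq2$ one has $k(n+1)\leq d(k,n)\leq 2k(k-1)n$.
\end{theorem}

We show that $2k(n+1)$ coordinates suffice for every space of
dimension at most $n$ (Theorem \ref{thm:upper}), and that no smaller
number does (Theorem \ref{thm:main}). For manifolds this yields
\begin{equation}
  k\bigl(2n+1-\alpha(n)\bigr)\leq D(k,n)\leq k(2n+2),
\end{equation}
where $\alpha(n)$ is the number of ones in the binary expansion of
$n$. It also shows that the lower bound in Theorem \ref{thm:kw} is
within a factor of two of the truth (Theorem \ref{thm:perles}). The
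next section contains the construction.

\section{An upper dimension bound}
\label{sec:upper}

\begin{theorem}
  \label{thm:upper}
  Let $k\geq1$ and $n\geq0$. Every separable metrizable space of
  dimension at most $n$ has a $k$-neighborly embedding in
  $\R^{2k(n+1)}$.
\end{theorem}

\begin{remark}
  For $n=0$ this follows from Example \ref{ex:moment}, and for $k=1$
  from the Menger--N\"obeling embedding in the sphere $S^{2n+1}$
  \cite{hw}. A comparable number of coordinates is known to suffice
  for a weaker task: by \cite{amir}, $2k(n+1)+1$ generic moments
  distinguish the measures on $\R^{n}$ with at most $k$ atoms from one
  another. That result rests on a dimension count and gives no
  supporting hyperplanes. Leroux and Rademacher \cite{lr} study a
  different relaxation, in which only generic sets $S$ are considered.
\end{remark}

\begin{remark}[Regularity]
  The embedding of Kalai and Wigderson is polynomial. Ours is a limit
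  of piecewise linear constructions. It can be taken bi-Lipschitz on a
  finite complex, as we show at the end of this section. We do not
  know whether smooth manifolds have smooth $k$-neighborly embeddings
  in the same dimension.
\end{remark}

\begin{remark}[The method]
  Any $k$ simplices of an $n$-dimensional complex have at most
  $k(n+1)$ vertices. If the vertices are placed on the moment curve in
  $\R^{2k(n+1)}$, these simplices therefore span a face. The
  difficulty is to keep this property while the simplices are
  subdivided and bent, without adding coordinates. Inserting one
  vertex at a time into a neighborly configuration is the idea of
  Shemer's sewing construction \cite{shemer}. Sewing uses special
  faces, whereas we must insert vertices near arbitrary edges. To make
  this possible, each vertex will carry a curve.
\end{remark}

The proof of Theorem \ref{thm:upper} has two parts. We first study two
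moves on finite complexes. Then we approximate an arbitrary space by a
sequence of such moves and pass to the limit.

\subsection{The finite case}
\label{sec:finite}
Put $M\defas k(n+1)$. Let $\mathcal{A}$ be the space of affine
functions on $\R^{2M}$, with any norm. Let $\Delta$ be a finite
simplicial complex with vertex set $V$. A \emph{table} is a vector
$m\in\mathbb{N}_{0}^{V}$. It is \emph{admissible} if
$\sum_{v}m(v)\leq M$ and $\supp m$ is a union of facets, that is,
maximal faces, of $\Delta$.

A \emph{configuration} is a family of polynomial curves
$\gamma_{v}:\R\to\R^{2M}$, $v\in V$. The position of the vertex $v$ is
$\gamma_{v}(0)$. For $g\in\mathcal{A}$ we write
$g_{v}\defas g\circ\gamma_{v}\in\R[t]$. Each table $m$ defines a linear
map
\begin{equation}
  J_{m}:\mathcal{A}\to\bigoplus_{v\in V}\R[t]/(t^{2m(v)}),
  \qquad g\mapsto\bigl(g_{v}\bmod t^{2m(v)}\bigr)_{v\in V}.
\end{equation}

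\begin{definition}
  A function $f\in\mathcal{A}$ is a \emph{witness} for $m$ if
  $J_{m}(f)=0$ and, for every $v\in V$, the coefficient of $t^{2m(v)}$
  in $f_{v}$ is positive. A configuration is \emph{good} if, for every
  admissible $m$, the map $J_{m}$ is surjective and $m$ has a witness.
\end{definition}

In particular, a witness vanishes at the vertices in $\supp m$ and is
positive at all other vertices.

\begin{lemma}
  \label{lem:start}
  Every finite complex has a good configuration.
\end{lemma}
\begin{proof}
  Choose distinct real numbers $t_{v}$ and put
  $\gamma_{v}(t)\defas\Gamma(t_{v}+t)$, where $\Gamma$ is the moment
  curve in $\R^{2M}$. Hermite interpolation shows that $J_{m}$ is
  surjective. The polynomial $\prod_{v}(t-t_{v})^{2m(v)}$ gives a
  witness.
\end{proof}

\begin{definition}[Moves]
  A \emph{move} turns $\Delta$ into a complex $\Delta'$ with one new
  vertex $c$, in one of two ways.
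  \begin{description}
  \item[Subdivision of an edge $\set{a,b}$] Each facet $\sigma$
    containing the edge is replaced by the two facets
    $(\sigma\setminus\set{a})\cup\set{c}$ and
    $(\sigma\setminus\set{b})\cup\set{c}$. We put $C\defas\set{a,b}$.
  \item[Duplication of a vertex $b$] All facets are kept. For each
    facet $\sigma$ containing $b$, the facet
    $(\sigma\setminus\set{b})\cup\set{c}$ is added. We put
    $C\defas\set{b}$.
  \end{description}
\end{definition}

For $B\subset V\cup\set{c}$ let $\overline{B}\defas B$ if $c\notin B$,
and $\overline{B}\defas(B\setminus\set{c})\cup C$ otherwise. This
operation commutes with unions and sends facets of $\Delta'$ to facets
of $\Delta$.

Let $m'$ be admissible for $\Delta'$, and write $p\defas m'(b)$ and
$q\defas m'(c)$. We call $m'$ \emph{exceptional} if the move is a
subdivision, $q\geq1$, and $m'(a)=0$. In that case $p\geq1$, because
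every facet through $c$ contains $a$ or $b$. The \emph{parent} of $m'$
is the table $m$ on $V$ which agrees with $m'$ except that
\begin{equation}
  \label{eq:parent}
  \begin{cases}
    m(a)\defas1,\quad m(b)\defas p+q-1 & \text{if $m'$ is exceptional,}\\
    m(b)\defas p+q & \text{otherwise.}
  \end{cases}
\end{equation}
The two tables have the same sum, and
$\supp m=\overline{\supp m'}$. So the parent is admissible.

Given a configuration on $\Delta$ and $\epsilon>0$, we extend it to
$\Delta'$ as follows. With $s\defas\epsilon(1+t)$, put
\begin{equation}
  \label{eq:newcurve}
  \gamma_{c}(t)\defas
  \begin{cases}
    \frac12\bigl(\gamma_{a}(0)+s\,\dot\gamma_{a}(0)+\gamma_{b}(s)\bigr)
    & \text{for a subdivision,}\\
    \gamma_{b}(s) & \text{for a duplication.}
  \end{cases}
\end{equation}
The new curve uses all of $\gamma_{b}$, but only the tangent line of
$\gamma_{a}$. The next lemma is the central step of the proof.

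\begin{lemma}
  \label{lem:move}
  Fix a good configuration on $\Delta$, a witness $f^{m}$ for each
  admissible table $m$, and a move. For all sufficiently small
  $\epsilon>0$ the extension \eqref{eq:newcurve} is good on
  $\Delta'$. Moreover, each admissible $m'$ with parent $m$ has a
  witness $f^{m'}=f^{m}+O(\epsilon)$.
\end{lemma}
\begin{proof}
  There are finitely many admissible tables, so we may fix $m'$. Put
  $f\defas f^{m}$. For $g\in\mathcal{A}$ define the polynomial
  \begin{equation}
    \hat g(s)\defas
    \begin{cases}
      g_{a}(0)+s\,\dot g_{a}(0)+g_{b}(s) & \text{for a subdivision,}\\
      g_{b}(s) & \text{for a duplication.}
    \end{cases}
  \end{equation}
  It does not depend on $\epsilon$. Up to a factor $\frac12$ in the
  case of a subdivision, $g_{c}(t)$ equals $\hat g(\epsilon(1+t))$.

  Suppose first that $q=0$. Then $J_{m'}=J_{m}$. We have
  $f_{b}(\epsilon)>0$ for small $\epsilon$. For a subdivision, the
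  term $f_{a}(0)+\epsilon\dot f_{a}(0)$ is zero if $m(a)\geq1$, and is
  positive for small $\epsilon$ if $m(a)=0$. Hence $f_{c}(0)>0$, and
  $f$ itself is a witness for $m'$.

  Now let $q\geq1$. Put $r\defas2m(b)\geq2$, and let $\beta>0$ be the
  coefficient of $t^{r}$ in $f_{b}$. For a subdivision we have
  $m(a)\geq1$, so for either move
  \begin{equation}
    \label{eq:fhat}
    \hat f(s)=\beta s^{r}+O(s^{r+1}).
  \end{equation}
  Let $E_{b}\defas\set{e\in\mathbb{Z}:2p\leq e<r}$. Let
  $E_{a}\defas\set{0,1}$ if $m'$ is exceptional, and
  $E_{a}\defas\emptyset$ otherwise. These sets are disjoint, since
  $p\geq1$ in the exceptional case. By \eqref{eq:parent} their union
  $E$ has exactly $2q$ elements, and all of them are smaller than $r$.

  As $J_{m}$ is surjective, for each $e\in E$ there is
  $g^{e}\in\mathcal{A}$ such that $J_{m}(g^{e})$ has a single non-zero
  component, equal to $t^{e}$. We place this component at $a$ if
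  $e\in E_{a}$, and at $b$ if $e\in E_{b}$. Then
  \begin{equation}
    \label{eq:ghat}
    \hat g^{e}(s)=s^{e}+O(s^{r}),\qquad
    g^{e}_{v}\equiv0 \bmod t^{2m'(v)}\quad\text{for all } v\in V.
  \end{equation}
  We look for a witness of the form
  \begin{equation}
    h\defas f+\sum_{e\in E}z_{e}\,\epsilon^{r-e}g^{e},
    \qquad z\in\R^{E}.
  \end{equation}

  \emph{Choice of $z$.} We need the polynomial
  \begin{equation}
    \label{eq:scaled}
    \epsilon^{-r}\hat h(\epsilon x)=\epsilon^{-r}\hat f(\epsilon x)
    +\sum_{e\in E}z_{e}\,\epsilon^{-e}\hat g^{e}(\epsilon x)
  \end{equation}
  to vanish to order $2q$ at $x=1$. This is a system of $2q$ linear
  equations in $2q$ unknowns. By \eqref{eq:fhat} and \eqref{eq:ghat},
  it converges as $\epsilon\to0$ to the corresponding system for
  \begin{equation}
    P(x)\defas\beta x^{r}+\sum_{e\in E}z_{e}x^{e}.
  \end{equation}
  By Descartes' rule of signs, a non-zero polynomial with at most $2q$
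  terms has no positive root of multiplicity $2q$ or more. So the
  limiting system is non-singular. Let $z^{*}$ be its solution, and
  from now on let $P$ be the polynomial with $z=z^{*}$. For small
  $\epsilon$ the system for \eqref{eq:scaled} is non-singular as well,
  and its solution $z$ tends to $z^{*}$. With this choice
  $h=f+O(\epsilon)$.

  \emph{Signs.} The polynomial $P$ has at most $2q+1$ terms and a root
  of multiplicity at least $2q$ at $1$. By Descartes' rule, all $2q+1$
  coefficients are non-zero and alternate in sign, the multiplicity is
  exactly $2q$, and there is no other positive root. As $\beta>0$, we
  get $P^{(2q)}(1)>0$. The exponents $2p,\ldots,r$ all occur and
  $r-2p$ is even, so the coefficient of $x^{2p}$ is positive. In the
  exceptional case exactly two exponents precede $2p$, and therefore
  $z^{*}_{0}>0$.

  \emph{The function $h$ is a witness.} We have $m'\leq m$ on $V$.
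  Together with \eqref{eq:ghat} and the choice of $z$, this gives
  $J_{m'}(h)=0$. It remains to see that, for small $\epsilon$, the
  coefficient of $t^{2m'(v)}$ in $h_{v}$ is positive for every $v$.
  \begin{itemize}
  \item For $v=c$ this holds because \eqref{eq:scaled} tends to $P$
    and $P^{(2q)}(1)>0$.
  \item If $v\in V$ and $m'(v)=m(v)$, the coefficient differs by
    $O(\epsilon)$ from that in $f_{v}$, which is positive.
  \item If $v=b$ and $m'(b)<m(b)$, it equals
    $z_{2p}\,\epsilon^{r-2p}>0$.
  \item If $v=a$ and $m'$ is exceptional, it equals
    $z_{0}\,\epsilon^{r}>0$.
  \end{itemize}

  \emph{The map $J_{m'}$ is surjective.} Its components at the
  vertices of $V$ can be prescribed, since $m'\leq m$ on $V$. By
  \eqref{eq:ghat}, adding a combination of the $g^{e}$ does not change
  these components. By the non-singularity established above, such a
  combination can have any component at $c$.
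\end{proof}

\subsection{The general case}
\label{sec:general}
We use two theorems of Hurewicz. First, a separable metrizable space
of dimension at most $n$ embeds in a compact metric space of dimension
at most $n$ \cite[Chapter V]{hw}. Restrictions of $k$-neighborly
embeddings are $k$-neighborly, so we assume from now on that $\X$ is
compact metric. Second, call a continuous map \emph{light} if all its
fibers have dimension at most zero. Then every compact metric space of
dimension at most $n$ has a light map to the $n$-simplex
\cite{hurewicz}.

We realize $\abs{\Delta}\subset\R^{V}$ as the set of probability
vectors whose support is a face. A continuous map
$\pi:\X\to\abs{\Delta}$ has coordinates $\pi_{v}$. After a move we
\emph{lift} it to $\pi':\X\to\abs{\Delta'}$ as follows, leaving all
other coordinates unchanged. For a subdivision, put
\begin{equation}
  \pi'_{c}\defas2\min(\pi_{a},\pi_{b}),\qquad
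  \pi'_{a}\defas\pi_{a}-\tfrac12\pi'_{c},\qquad
  \pi'_{b}\defas\pi_{b}-\tfrac12\pi'_{c}.
\end{equation}
This is the same map under the identification of $\abs{\Delta'}$ with
$\abs{\Delta}$ that places $c$ at the midpoint of the edge. For a
duplication, choose a partition of $\set{\pi_{b}>0}$ into two open
sets $U$ and $U'$, possibly empty, and put
$\pi'_{b}\defas\pi_{b}1_{U}$ and $\pi'_{c}\defas\pi_{b}1_{U'}$. In
both cases $\pi'$ is continuous, it is light if $\pi$ is, and
\begin{equation}
  \label{eq:supports}
  \supp\pi(x)=\overline{\supp\pi'(x)}\qquad\text{for all }x\in\X.
\end{equation}
We say that $\pi$ is \emph{$\delta$-separating} if, whenever
$x,y\in\X$ have distance at least $\delta$, every facet containing
$\supp\pi(y)$ is disjoint from $\supp\pi(x)$.

\begin{lemma}
  \label{lem:separate}
  Let $\pi:\X\to\abs{\Delta}$ be light and let $\delta>0$. Finitely
  many moves and lifts turn $\pi$ into a $\delta$-separating map.
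\end{lemma}
\begin{proof}
  Subdivisions can make the mesh of a geometric complex arbitrarily
  small. Indeed, if a longest edge, of length $L$, is bisected, every
  new edge has length at most $\frac{\sqrt3}{2}L$. Repeated bisection
  of a longest edge thus reduces the mesh by the factor
  $\frac{\sqrt3}{2}$ in finitely many steps.

  Each fiber of $\pi$ is compact and of dimension at most zero. So it
  is covered by finitely many disjoint open subsets of $\X$ of
  diameter less than $\delta$. By compactness of $\X$, these sets also
  cover the preimage of a neighborhood of the corresponding point.
  Subdivide until each open star lies in one such neighborhood. Then
  each set $\set{\pi_{v}>0}$ is a finite disjoint union of open sets
  of diameter less than $\delta$. After duplications, each set
  $\set{\pi_{v}>0}$ has diameter less than $\delta$ itself.

  Now points at distance at least $\delta$ have different images. By
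  compactness, these images have distance at least some $\eta>0$.
  Subdivide until the mesh is less than $\eta/2$. Two simplices which
  contain two such images are then disjoint.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
  Start with a light map $\pi^{0}$ to the $n$-simplex $\Delta_{0}$ and
  apply Lemma \ref{lem:separate} with $\delta=1,\frac12,\frac13,\ldots$
  in turn. We obtain complexes $\Delta_{i}$ and maps
  $\pi^{i}:\X\to\abs{\Delta_{i}}$, each arising from the previous one
  by a single move and lift. For every $\delta>0$, some $\pi^{i}$ is
  $\delta$-separating. We may take the sequence to be infinite, by
  adding duplications with $U'=\emptyset$.

  Lemmas \ref{lem:start} and \ref{lem:move} provide, inductively, a
  good configuration on each $\Delta_{i}$ and a witness $f^{m}_{i}$
  for each of its admissible tables. Put
  \begin{equation}
    \Phi_{i}(x)\defas\sum_{v}\pi^{i}_{v}(x)\,\gamma_{v}(0),
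    \qquad H^{m}_{i}\defas f^{m}_{i}\circ\Phi_{i}.
  \end{equation}
  Let $\theta_{i}>0$ be a lower bound for the finitely many positive
  numbers $f^{m}_{i}(\gamma_{v}(0))$ with $v\notin\supp m$. Then
  $H^{m}_{i}\geq0$, and
  \begin{equation}
    \label{eq:stage}
    \begin{aligned}
      H^{m}_{i}(x)&=0 &&\text{if }\supp\pi^{i}(x)\subset\supp m,\\
      H^{m}_{i}(x)&\geq\theta_{i}
      &&\text{if }\supp\pi^{i}(x)\cap\supp m=\emptyset.
    \end{aligned}
  \end{equation}
  By \eqref{eq:newcurve}, the difference $\Phi_{i+1}-\Phi_{i}$ is the
  function $\pi^{i+1}_{c}$ times a vector of length $O(\epsilon)$. In
  the step from $i$ to $i+1$ we can therefore take $\epsilon$ so small
  that, for all admissible $m'$ with parent $m$,
  \begin{equation}
    \label{eq:small}
    \begin{gathered}
      \norm{\Phi_{i+1}-\Phi_{i}}_{\infty}\leq2^{-i},\qquad
      \norm{f^{m'}_{i+1}-f^{m}_{i}}\leq2^{-i},\\
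      \norm{H^{m'}_{i+1}-H^{m}_{i}}_{\infty}
      \leq2^{-i-2}\min_{j\leq i}\theta_{j}.
    \end{gathered}
  \end{equation}
  The $\Phi_{i}$ converge uniformly to a continuous map
  $\Phi:\X\to\R^{2M}$.

  Let $S\subset\X$ with $1\leq\abs{S}\leq k$. Let $T_{i}$ be the set
  of admissible tables on $\Delta_{i}$ whose support has the form
  $\bigcup_{y\in S}\sigma_{y}$, where $\sigma_{y}$ is a facet
  containing $\supp\pi^{i}(y)$. Moves preserve dimension, so such a
  union has at most $k(n+1)=M$ elements, and its indicator vector is
  admissible. Thus $T_{i}$ is finite and non-empty. By
  \eqref{eq:supports}, the parent of a member of $T_{i+1}$ lies in
  $T_{i}$. K\"onig's lemma gives tables $m_{i}\in T_{i}$ such that
  $m_{i}$ is the parent of $m_{i+1}$ for every $i$.

  By \eqref{eq:small}, the witnesses $f^{m_{i}}_{i}$ converge to some
  $f\in\mathcal{A}$, and $f\circ\Phi=\lim_{i}H^{m_{i}}_{i}$. By
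  \eqref{eq:stage} this function vanishes on $S$. For $x\notin S$, let
  $\delta$ be the distance from $x$ to $S$, and choose $j$ such that
  $\pi^{j}$ is $\delta$-separating. Then $\supp\pi^{j}(x)$ is disjoint
  from $\supp m_{j}$, and so
  \begin{equation}
    f(\Phi(x))\geq\theta_{j}-\sum_{i\geq j}2^{-i-2}\theta_{j}
    \geq\theta_{j}/2>0.
  \end{equation}
  This proves \eqref{eq:neighborly}. The case $\abs{S}=1$ shows that
  $\Phi$ is injective. As $\X$ is compact, $\Phi$ is an embedding.
\end{proof}

\begin{remark}[Finite complexes]
  If $\X=\abs{\Delta}$ with $\dim\Delta\leq n$, we may start with
  $\Delta_{0}=\Delta$ and the identity map. For $\dim\Delta\geq1$ only
  subdivisions are then needed, and for $\dim\Delta=0$ no moves at
  all. Any $2n+2$ points of the moment curve in $\R^{2M}$ are affinely
  independent, so $\Phi_{0}$ is bi-Lipschitz. Each $\pi^{i+1}_{c}$ is
  Lipschitz, so the Lipschitz constants of the differences
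  $\Phi_{i+1}-\Phi_{i}$ can be given an arbitrarily small sum. Then
  $\Phi$ is bi-Lipschitz too.
\end{remark}

\section{Neighborliness}
\label{sec:neighborliness}
We return to the statistical question. Let $\X$ be a non-empty compact
metric space, and fix a Borel probability measure $\nu$ with full
support. A continuous statistic $\Phi:\X\to\R^{d}$ defines the
exponential family
\begin{equation}
  \mathcal{E}_{\Phi}\defas
  \set{Z(\vartheta)^{-1}e^{\langle\vartheta,\Phi\rangle}\nu:
    \vartheta\in\R^{d}},
\end{equation}
where $Z(\vartheta)$ makes the total mass one. Let
$\overline{\mathcal{E}_{\Phi}}$ be its closure in the weak topology.
The \emph{mean} of a probability measure $\mu$ is $\int\Phi\,d\mu$.
The means of the members of $\mathcal{E}_{\Phi}$ fill the relative
interior of $\conv\Phi(\X)$ \cite[Theorem 9.2]{bn}.

As in \cite{kahle}, the main result has a geometric and a
probabilistic form.

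\begin{theorem}
  \label{thm:main}
  Let $k\geq1$ and $n\geq0$. Each of the following statements holds
  for all non-empty compact metric spaces $\X$ of dimension at most
  $n$ if and only if $d\geq2k(n+1)$.
  \begin{description}
  \item[Geometric formulation] The space $\X$ has a $k$-neighborly
    embedding in $\R^{d}$.
  \item[Probabilistic formulation] There is a continuous
    $\Phi:\X\to\R^{d}$ such that every probability measure $\mu$ with
    $\abs{\supp\mu}\leq k$ lies in $\overline{\mathcal{E}_{\Phi}}$ and
    is the only Borel probability measure with its mean.
  \end{description}
  For $d<2k(n+1)$, both fail for some finite complex of dimension $n$.
\end{theorem}

\begin{proof}
  Let $\Phi$ be $k$-neighborly and let $S=\supp\mu$ have at most $k$
  points. Integrating the function in \eqref{eq:neighborly} shows that
  a probability measure with the same mean as $\mu$ is supported on
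  $S$. If $\abs{S}>1$, the function for $S\setminus\set{y}$ then
  determines its mass at $y$. So it equals $\mu$. Next, choose members
  of $\mathcal{E}_{\Phi}$ whose means converge to the mean of $\mu$. A
  subsequence converges weakly, and by uniqueness its limit is $\mu$.
  Thus the geometric statement implies the probabilistic one. By
  Theorem \ref{thm:upper}, both hold for $d\geq2k(n+1)$.

  For the converse, write $A(x)\defas(1,\Phi(x))\in\R^{d+1}$. Either
  statement implies that, for every finitely supported non-zero signed
  measure $u=u^{+}-u^{-}$,
  \begin{equation}
    \label{eq:nomoves}
    \min\bigl(\abs{\supp u^{+}},\abs{\supp u^{-}}\bigr)\leq k
    \quad\Longrightarrow\quad\int A\,du\neq0.
  \end{equation}
  Otherwise $u^{+}$ and $u^{-}$ would normalize to two different
  probability measures with equal means, one of them with at most $k$
  atoms.

  Let $L$ be the $n$-dimensional complex whose vertices form $n+1$
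  disjoint triples, and whose faces are the sets with at most one
  vertex from each triple. Let $\X$ consist of $k$ disjoint copies of
  $\abs{L}$ and one further point $x_{0}$.

  Let $W\subset\R^{3}$ be the plane of vectors with coordinate sum
  zero. For $w\in W$, subtract the median coordinate from each
  coordinate and call the result $\tilde w$. The map
  $w\mapsto\tilde w$ is continuous and odd, and vanishes only at zero.
  The vector $\tilde w$ has at most one positive and at most one
  negative entry. For $w\in W^{n+1}$, apply this to each triple. The
  positive and negative parts $\tilde w^{+},\tilde w^{-}$ are then
  supported on disjoint faces of $L$. Write
  $\tilde w^{\pm}=\rho^{\pm}x^{\pm}$ with $\rho^{\pm}\geq0$ and
  $x^{\pm}\in\abs{L}$, and put
  $u(w)\defas\rho^{+}\delta_{x^{+}}-\rho^{-}\delta_{x^{-}}$. For
  $w_{1},\ldots,w_{k}\in W^{n+1}$ and $\tau\in\R$ let
  \begin{equation}
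    u\defas u(w_{1})+\cdots+u(w_{k})+\tau\delta_{x_{0}},
  \end{equation}
  with $u(w_{i})$ placed on the $i$-th copy of $\abs{L}$. This measure
  is zero only if all parameters are. Depending on the sign of $\tau$,
  its positive or its negative part has at most $k$ atoms. By
  \eqref{eq:nomoves}, $\int A\,du$ defines a continuous odd map
  \begin{equation}
    \R^{2k(n+1)+1}\setminus\set{0}\to\R^{d+1}\setminus\set{0}.
  \end{equation}
  The Borsuk--Ulam theorem gives $d\geq2k(n+1)$.
\end{proof}

\begin{remark}[The extremal complex]
  The complex $L$ is one of the classical non-embeddable complexes of
  van Kampen and Flores. The lower bound above is their argument,
  applied to the join of $k$ copies of $L$; see
  \cite[Chapter 5]{matousek}.
\end{remark}

\section{Neighborly embeddings of manifolds}
\label{sec:manifolds}
The extremal space of the last section is not a manifold in general.
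We now show that some manifolds need almost as many coordinates.

\begin{theorem}
  \label{thm:perles}
  For topological embeddings and all $k,n\geq1$,
  \begin{align}
    k\bigl(2n+1-\alpha(n)\bigr)&\leq D(k,n)\leq2k(n+1),\label{eq:D}\\
    k(n+1)&\leq d(k,n)\leq2k(n+1).\label{eq:d}
  \end{align}
  If $n$ is a power of two, then also
  \begin{equation}
    \label{eq:power}
    d(k,n)\geq2kn-(n-1)\alpha(k).
  \end{equation}
  Consequently $D(k,n)/(2kn)\to1$ as $n\to\infty$, uniformly in $k$,
  and $d(k,n)/(2kn)\to1$ as $k,n\to\infty$ with $n$ a power of two.
\end{theorem}

The new part is the upper bound. The lower bounds come from the theory
of regular maps. We use a theorem of Chisholm \cite{chisholm}, and the
characteristic class argument of Cohen and Handel \cite{ch} and Handel
\cite{handel}, which we include in the form needed here. Vassiliev
\cite{vassiliev} obtained lower bounds of this type under the stronger
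assumption of stable neighborliness.

\begin{proof}
  The upper bounds follow from Theorem \ref{thm:upper}. Let
  $\Phi:\X\to\R^{d}$ be a $k$-neighborly embedding of a smooth
  $n$-manifold. Property \eqref{eq:nomoves} involves only finite
  subsets, so it holds without compactness. It shows that
  $A=(1,\Phi)$ sends any $2k+1$ distinct points to linearly
  independent vectors.

  Chisholm's theorem states that, if $n$ is a power of two and a
  continuous map $\R^{n}\to\R^{N}$ sends any $l$ distinct points to
  linearly independent vectors, then
  $N\geq n(l-\alpha(l))+\alpha(l)$. Taking $l=2k+1$ and $N=d+1$ gives
  \eqref{eq:power}.

  Suppose next that $\X$ contains disjoint closed connected
  submanifolds $B_{1},\ldots,B_{k}$ of dimension $j<n$, where closed
  means compact without boundary. Suppose that the dual
  Stiefel--Whitney class $\bar w_{j}(T\X)$ is non-zero on each $B_{i}$.
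  We claim that
  \begin{equation}
    \label{eq:sw}
    d\geq k(n+j+1).
  \end{equation}
  Let $P_{i}$ be the projective bundle of $T\X|_{B_{i}}$. It is a
  closed manifold of dimension $n-1+j$. Let $\lambda_{i}$ be its
  tautological line bundle and $\xi_{i}\defas w_{1}(\lambda_{i})$. By
  the projective bundle formula, $\xi_{i}^{n-1+j}$ pushes forward to
  $\bar w_{j}(T\X|_{B_{i}})$, so it is non-zero.

  Fix a Riemannian metric, a point $x_{0}$ outside the $B_{i}$, and a
  small $\eta>0$. A line in $P_{i}$, spanned by a unit vector $v$,
  determines the unordered pair $\exp(\pm\eta v)$. The signed measures
  on these pairs form a vector bundle isomorphic to
  $\lambda_{i}\oplus\R$. For small $\eta$, any $k$ pairs, one from
  each $P_{i}$, together with $x_{0}$ give $2k+1$ distinct points. So
  $u\mapsto\int A\,du$ embeds the bundle
  $\lambda_{1}\oplus\cdots\oplus\lambda_{k}\oplus\R^{k+1}$ over
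  $P_{1}\times\cdots\times P_{k}$ in the trivial bundle of rank $d+1$.
  A complement has rank $d-2k$ and total Stiefel--Whitney class
  $\prod_{i}(1+\xi_{i})^{-1}$. Its component of degree $k(n-1+j)$ is
  $\prod_{i}\xi_{i}^{n-1+j}\neq0$. Hence $d-2k\geq k(n-1+j)$, which is
  \eqref{eq:sw}.

  Taking $\X=\R^{n}$ and points for the $B_{i}$ gives the lower bound
  in \eqref{eq:d}. For \eqref{eq:D}, write
  $n=n_{1}+\cdots+n_{\alpha(n)}$ with powers of two $n_{l}$, and put
  \begin{equation}
    Y\defas\prod_{l}\mathbb{RP}^{n_{l}},\qquad
    B\defas\prod_{l}\mathbb{RP}^{n_{l}-1}\subset Y.
  \end{equation}
  If $y_{l}$ generates the mod $2$ cohomology of the $l$-th factor,
  then
  \begin{equation}
    \bar w(TY)=\prod_{l}(1+y_{l})^{-n_{l}-1}
    =\prod_{l}(1+y_{l})^{n_{l}-1}.
  \end{equation}
  Its component of degree $j=n-\alpha(n)$ is
  $\prod_{l}y_{l}^{n_{l}-1}$, which is non-zero on $B$. Let $\X$ be a
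  connected sum of $k$ copies of $Y$, formed away from the copies of
  $B$. Then \eqref{eq:sw} gives $d\geq k(2n+1-\alpha(n))$.

  The two limits follow from $\alpha(l)\leq\log_{2}(l+1)$.
\end{proof}

\begin{remark}[Other dimensions]
  The restriction to powers of two in the asymptotic formula for
  $d(k,n)$ comes only from the lower bound. We do not determine the
  asymptotic constant for $\R^{n}$ along arbitrary $n$.
\end{remark}

\end{document}
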